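# Sharp Exponents for Calibrating Drainability Guardrails from Bounded-Congestion Data in Multi-Tenant GPU Cloud Platforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The drainability guardrail of Yan, Yorulmaz, Zhou, and Başar compares service capacity with the residual demand floor, which is the demand left after every delay-sensitive tenant has dropped out. A platform that keeps its queue short may never observe this regime. We ask how accurately the floor can be learned from aggregate demand at delays no larger than $h$. The tenant types and their number are unknown. The platform knows a lower bound on the nonzero delay sensitivities, a bound on total demand, and a bound on the drop-out delay, equal to $a$ at the highest price and to $b$ at the price of interest. If $h<a$, the floor is not identified over this class. If $a<h<b$, the minimax error from $n$ designed observations with Gaussian noise is $n^{-\theta/2}$ up to logarithmic factors. Here $\theta$ is an explicit ratio of elliptic integrals, equal to $\frac2\pi\arcsin\sqrt{h/b}$ when $a=0$. In contrast, demand at a delay strictly between $h$ and $b$ admits no polynomial minimax rate. For $a<h<b$ we deduce that certifying a nontrivial guardrail with margin $\zeta$ takes $\zeta^{-2/\theta}$ observations, up to logarithmic factors, and we construct a calibrated action shield.

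## I. Introduction

Demand on a multi-tenant Graphics Processing Unit (GPU) platform reacts to both price and congestion. Yan, Yorulmaz, Zhou, and Başar [1] model this interaction as a large-population Stackelberg game. As the backlog grows, tenants with latency service-level objectives (SLOs) leave, while delay-insensitive tenants keep submitting at a rate $\Lambda_0(P)$ that depends only on the price $P$. The drainability guardrail of [1] requires the service rate to exceed $\Lambda_0(P)$, and an action shield enforces it by raising the price.

The shield therefore needs to know $\Lambda_0$. It is suggested in [1] that the demand parameters be fitted to historical data, with a safety margin covering the error. However, $\Lambda_0$ is the demand under extreme congestion, and a well-run platform collects its data under mild congestion. This raises a basic question: *how much congestion must a platform observe before it can trust its guardrail?*

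We answer this question for populations with known bounds on delay sensitivity, drop-out delay, and total demand (Assumption 1). Let $h$ be the largest observed delay. Let $a$ and $b$ be the known bounds on the drop-out delay at the highest admissible price and at the price of interest. One might expect to need $h\ge b$. In fact $h>a$ suffices: once the residual regime is visible at the highest price, price experiments recover the floor at every price. For $a<h<b$, a demand error $\eta$ produces a worst-case floor error $\eta^{\theta}$, up to logarithmic factors, where

$$
\theta=\frac{I(\sqrt{h/b})}{I(1)},\qquad
I(t):=\int_0^t\frac{dv}{\sqrt{(1-v^2)\big(1-\frac ah v^2\big)}}. \tag{1}
$$

**Related Work.** The guardrail and shield of [1] build on shielded reinforcement learning [2] and treat the population as known. Learning delay preferences in queues is studied in [3], [4]. Our difficulty resembles insufficient follow-up in the estimation of cure fractions [5], with price as an additional experimental variable.

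Mathematically, the demand map is a random-coefficients model with bounded regressors, a form of limited-angle tomography. That problem is severely ill-posed [6]. Its stability estimates are of logarithmic type [7], [8]. Minimax rates for the coefficient density are logarithmic under ordinary smoothness [9], [10], and the polynomial rates in [10] require supersmooth densities. We show that the floor has a polynomial rate with no smoothness assumption on the population, and we determine the exponent. To our knowledge, neither fact was known.

The nearest idea in tomography is analytic continuation from a known subregion [11]. Power laws for analytic continuation in one variable are classical [12]. They are studied for Stieltjes functions in [13], and Brown and Grabovsky [14] prove a sharp arcsine exponent for completely monotone functions. Our new steps are two identities, (6) and (10), which reduce the two-variable calibration problem to a one-variable problem of this kind in both directions. The passage from a modulus of continuity to a minimax rate follows the pattern of [15], [16].

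**Contributions.** Under Assumption 1, we obtain the following results.

- We show that the floor is not identified if $h<a$. For $a<h<b$, we prove upper and lower bounds with the exponent (1), matching up to logarithmic factors. The estimator is explicit and uses only price increases. The lower bound covers all adaptive designs with delays at most $h$.
- We show that demand at any delay strictly between $h$ and $b$ has at best a logarithmic minimax rate. Thus, when $a<h<b$, demand under unbounded congestion is far easier to learn than demand just beyond the data.
- For $a<h<b$, we determine the sample complexity of guardrail certification up to logarithmic factors. We also give a calibrated shield on a finite price grid that keeps the drift certificate of [1] with high probability.

## II. Model and Problem Formulation

### A. Demand Response and the Guardrail

We use the model of [1]. A *population* is a finite list of types $(w_k,\delta_k,\rho_k)$. Type $k$ has utility weight $w_k>0$, delay sensitivity $\delta_k\ge0$, and mass $\rho_k\ge 0$, with $\sum_k\rho_k=1$. Prices lie in $[P_{\min},P_{\max}]$, where $P_{\min}>0$. At price $P$ and delay $D$, type $k$ maximizes $w_k\log(1+\lambda)-(P+\delta_kD)\lambda$ over $\lambda\ge0$. Aggregate demand is therefore

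$$
\Lambda(P,D)=\sum_k\rho_k\Big[\frac{w_k}{P+\delta_kD}-1\Big]_+ . \tag{2}
$$

With active capacity $S_t$, service rate $\mu$ per GPU, epoch length $\Delta$, and a constant $\epsilon>0$, the backlog follows

$$
Q_{t+1}=\big[Q_t+\Delta(\Lambda(P_t,D_t)-S_t\mu)\big]_+,\qquad D_t=\frac{Q_t}{S_t\mu+\epsilon}. \tag{3}
$$

The residual floor and the drop-out delay are

$$
\Lambda_0(P):=\sum_{k:\delta_k=0}\rho_k\Big[\frac{w_k}{P}-1\Big]_+,\qquad
D^{\rm drop}(P):=\max_{k:\delta_k>0}\frac{[w_k-P]_+}{\delta_k},
$$

where an empty maximum is zero. In the *residual regime* $D\ge D^{\rm drop}(P)$, we have $\Lambda(P,D)=\Lambda_0(P)$. The guardrail is the condition $\Lambda_0(P)<S\mu$. If $\Lambda_0(P)>S\mu$, the backlog under the fixed pair $(P,S)$ diverges.

### B. Prior Knowledge and the Observation Window

Some prior knowledge is necessary, since on a bounded range of delays a type with tiny $\delta_k>0$ is arbitrarily close to a residual type.

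**Assumption 1.** The leader knows constants $\underline\delta,\bar w,M>0$ such that:

1. every type has $\delta_k=0$ or $\delta_k\ge\underline\delta$;
2. $D^{\rm drop}(P)\le d(P):=[\bar w-P]_+/\underline\delta$ for all $P\in[P_{\min},P_{\max}]$;
3. $\Lambda(P_{\min},0)\le M$.

Let $\mathcal P$ be the class of such populations. The number of types is unrestricted. In [1], $\delta_k$ is inversely proportional to the SLO, so the first condition bounds the loosest finite SLO. Given the first condition, the second holds whenever all delay-sensitive types have $w_k\le\bar w$. We call the type $(w,\delta)=(P_{\min},0)$ *idle*, because it never submits work.

Fix a target price $P_\circ\in[P_{\min},P_{\max}]$ and a delay cap $h>0$, and set

$$
\mathcal W:=[P_{\min},P_{\max}]\times[0,h],\qquad a:=d(P_{\max}),\quad b:=d(P_\circ),\quad \bar b:=d(P_{\min}).
$$

Then $0\le a\le b\le\bar b$, and $\Lambda_0(P_\circ)=\Lambda(P_\circ,b)$ throughout $\mathcal P$.

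### C. The Leader's Calibration Problem

We measure the difficulty of calibration in two ways. The first needs no noise model.

**Definition 1 (Calibration modulus).** Let $\omega(\eta)$ be the supremum of $|\Lambda_0^+(P_\circ)-\Lambda_0^-(P_\circ)|$ over pairs of populations in $\mathcal P$ whose demand maps satisfy $|\Lambda^+-\Lambda^-|\le\eta$ on $\mathcal W$.

Thus $\omega(\eta)$ is the worst floor error of a fitted model in $\mathcal P$ that matches demand on $\mathcal W$ to within $\eta$.

**Definition 2 (Minimax error).** A *design* chooses $(P_i,D_i)\in\mathcal W$, $i=1,\dots,n$, as a possibly randomized function of the past. It observes $Y_i=\Lambda(P_i,D_i)+\sigma e_i$, where $\sigma>0$ and the $e_i$ are independent standard Gaussians. We set

$$
R_n:=\inf\,\sup_{\mathcal P}\ \mathbb E\,\big|\widehat\Lambda_0-\Lambda_0(P_\circ)\big|,
$$

where the infimum is over designs and estimators.

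If $Y_i$ replaces $\Lambda$ in (3), the next delay is a function of past observations and actions. Lower bounds on $R_n$ therefore apply to the record of any pricing-and-scaling policy up to its first exit from $\mathcal W$.

Below, $c$ and $C$ denote positive constants that may change from line to line. They may depend on the fixed problem parameters, but never on the population or its number of types.

## III. Recovering the Residual Floor

We first settle the two extreme regimes. For the remaining regime, we construct an estimator and then a matching family of hard populations.

**Proposition 1.** If $h\ge b$, then $\omega(\eta)\le\eta$ and $R_n\le\sigma/\sqrt n$. If $h<a$, then two populations in $\mathcal P$ have identical demand on $\mathcal W$ and different floors at every admissible price.

*Proof.* If $h\ge b$, then $\Lambda_0(P_\circ)=\Lambda(P_\circ,h)$, which can be observed directly.

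If $h<a$, then $w':=P_{\max}+\underline\delta h<\bar w$. Consider the populations

$$
\{(w',\underline\delta,c/w'),\ (\bar w,0,c/\bar w)\},\qquad
\{(\bar w,\underline\delta,c/\bar w),\ (w',0,c/w')\},
$$

with the remaining mass idle. For small $c$, both lie in $\mathcal P$. On $\mathcal W$, both have demand $c/(P+\underline\delta D)+c/P-c/w'-c/\bar w$. Their floors differ by $c/w'-c/\bar w$. ∎

For the rest of this section, assume $a<h<b$. We use the coordinates $x=(\bar w-P)/\underline\delta$ and $y=D$, in which (2) becomes

$$
L(x,y)=\sum_kg_k(x-s_ky),\qquad s_k:=\frac{\delta_k}{\underline\delta},\qquad
g_k(v):=\rho_k\Big[\frac{w_k}{\bar w-\underline\delta v}-1\Big]_+. \tag{4}
$$

Here $s_k\in\{0\}\cup[1,\infty)$, and each $g_k$ is nonnegative, nondecreasing, and Lipschitz on $(-\infty,\bar b]$. The window contains $[a,\bar b]\times[0,h]$, and the target is $L(b,b)$. Assumption 1 gives

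$$
g_k(a-s_ka)=0\quad\text{whenever } s_k\ge1. \tag{5}
$$

### A. A Ray Identity

Consider experiments in which the price rises linearly with the delay. For $z\in[a,b]$, define the segment

$$
\gamma_z(t):=\big(b-t(b-z),\ tz\big),\qquad 0\le t\le1.
$$

It starts at the target price with zero delay and ends at $(z,z)$, in the residual regime. The segments with $z\le h$ lie in the window. The segment with $z=b$ is the unobserved one that leads to the target.

Let $\Omega:=\mathbb C\setminus(-\infty,0]$. For a large parameter $N$, define the cutoff

$$
\psi(t):=\big(1-e^{-N\sqrt{bt/h}}\big)^2 .
$$

It is holomorphic on $\Omega$ with $|\psi|\le4$. On $(0,1]$, both $\psi'(t)$ and $\psi(t)/t$ lie in $[0,N^2b/h]$. Set

$$
F(z):=-b\int_0^1\partial_yL(\gamma_z(t))\,\psi(t)\,dt,\qquad \ell_k(z):=b+(s_k-1)z .
$$

The next lemma shows that $F$ is analytic despite the kinks in $L$, is observable on $[a,h]$, and yields the floor at $b$.

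**Lemma 1.**

(a) There are positive measures $m_k$ on $(0,\infty)$, with combined mass at most $M$, such that for $z\in[a,b]$,

$$
F(z)=\sum_{k:s_k\ge1}\frac{s_kb}{\ell_k(z)}\int\psi\Big(\frac r{\ell_k(z)}\Big)\,m_k(dr). \tag{6}
$$

The right side is holomorphic on $\Omega$.

(b) For $z\in[a,h]$, we have $F(z)=B(z)-(b-z)E'(z)$, where

$$
B(z):=\int_0^1L(\gamma_z(t))\psi'(t)\,dt-\psi(1)L(z,z),\qquad
E(z):=\int_0^1L(\gamma_z(t))\frac{\psi(t)}t\,dt .
$$

(c) $\displaystyle\Big|\Lambda_0(P_\circ)-\int_0^{h/b}L(b,tb)\psi'(t)\,dt+F(b)\Big|\le2Me^{-N}$.

*Proof.* (a) Along $\gamma_z$ we have $x-s_ky=b-t\ell_k(z)$, so

$$
-\partial_yL(\gamma_z(t))=\sum_{k:s_k\ge1}s_k\,g_k'(b-t\ell_k(z)).
$$

Put $m_k(dr):=g_k'(b-r)\,dr$. By (5), this measure has mass $g_k(b)$ and vanishes beyond $\ell_k(a)\le\ell_k(z)$. Also $\sum_kg_k(b)=\Lambda(P_\circ,0)\le M$. The substitution $r=t\ell_k(z)$ gives (6). If $z\in\Omega$, $s_k\ge1$, and $r>0$, then $\ell_k(z)$ and $r/\ell_k(z)$ lie in $\Omega$. Since $\psi$ is bounded there, the right side is holomorphic.

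(b) For $z\le h$, we have $\ell_k(z)>0$ for every $k$, including residual types. Hence $\gamma_z$ crosses the kink of each $g_k$ at most once, and dominated convergence allows us to differentiate $E$ under the integral. Away from the kinks, the chain rule gives

$$
b\,(\partial_yL)(\gamma_z(t))=\Big(\partial_t+\frac{b-z}t\,\partial_z\Big)\big[L(\gamma_z(t))\big].
$$

Multiply by $-\psi(t)$, integrate over $t$, and integrate the first term by parts.

(c) Integration by parts gives $F(b)=\int_0^1L(b,tb)\psi'(t)\,dt-\psi(1)\Lambda_0(P_\circ)$. The expression in (c) therefore equals

$$
(1-\psi(1))\Lambda_0(P_\circ)+\int_{h/b}^1L(b,tb)\psi'(t)\,dt .
$$

This lies between $0$ and $M(1-\psi(h/b))\le2Me^{-N}$. ∎

### B. Extrapolation to the Residual Regime

It remains to continue $F$ from $[a,h]$ to $b$. Let $\Sigma:=\{u\in\mathbb C:|\operatorname{Im}u|<1\}$, $m:=a/h$, and $\tau:=1-\theta\in(0,1)$. Using Jacobi elliptic functions [17, Ch. 22] in parameter notation, define

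$$
Z(u):=h\operatorname{dn}^2\big(I(1)u\,\big|\,1-m\big).
$$

For $a=0$, this is $Z(u)=h\operatorname{sech}^2(\pi u/2)$. We collect the standard properties that we need.

**Lemma 2.**

(a) $Z$ maps $\Sigma$ holomorphically onto $\Omega$. Moreover, $Z(u)=Z(u')$ exactly when $u'=\pm u$, modulo a real period $T$ if $a>0$.

(b) $Z(\mathbb R)=[a,h]\setminus\{0\}$, and $Z(u)\ge ce^{-\pi|u|}$ on $\mathbb R$. If $a>0$ and $N$ is large, every point of $[a-N^{-2},a]$ has a preimage with $|\operatorname{Im}u|\le C/N$.

(c) The map $v\mapsto Z(iv)$ has positive derivative on $(0,1)$, and $Z(i\tau)=b$.

(d) Every holomorphic $G:\Sigma\to\Omega$ satisfies $|G'(u)/G(u)|\le4/(1-|\operatorname{Im}u|)$. In particular, $|Z(u)|\le h(1-|\operatorname{Im}u|)^{-4}$.

*Proof.* For $a>0$, $Z$ is an even elliptic function of order two with periods $T$ and $2i$. It takes each value at exactly one pair $\pm u$ modulo these periods. On the line $\operatorname{Im}u=1$ it equals $-h\operatorname{cs}^2(I(1)\operatorname{Re}u\,|\,1-m)$, whose range is $[-\infty,0]$. This gives (a). On $\mathbb R$ its range is $[a,h]$, and $Z-a$ has a double zero at $T/2$, which gives (b). For $a=0$, both parts follow from the formula with $\operatorname{sech}$.

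Jacobi's imaginary transformation gives $Z(iv)=h/\operatorname{sn}^2(I(1)(1-v)\,|\,m)$. Since $\operatorname{sn}(I(t)\,|\,m)=t$, part (c) follows from (1).

For (d), the function $\sqrt G$ has positive real part. The Schwarz lemma on the disc of radius $1-|\operatorname{Im}u|$ about $u$ bounds its logarithmic derivative by $2/(1-|\operatorname{Im}u|)$. The bound on $|Z|$ follows by integrating $Z'/Z$ vertically from $\mathbb R$. ∎

We can now approximate the floor by a fixed linear functional of observable demand.

**Proposition 2.** For all large $N$, there is an explicit signed measure $\mathcal T_N$ on $[a,b]\times[0,h]$ such that, for every population in $\mathcal P$,

$$
\Big|\Lambda_0(P_\circ)-\int L\,d\mathcal T_N\Big|\le CN^5e^{-\theta N}. \tag{7}
$$

The total variation of $\mathcal T_N$ and the density of the $y$-marginal of $|\mathcal T_N|$ are both at most $CN^3e^{\tau N}$.

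*Proof.* Extend $F$ to $\Omega$ by (6), and put $\Phi(u):=F(Z(u))Z'(u)/Z'(i\tau)$. Then $\Phi$ is holomorphic on $\Sigma$, and $\Phi(i\tau)=F(b)$. For $s_k\ge1$,

$$
\frac{s_kb\,Z'}{\ell_k\circ Z}=Z'+(b-Z)\frac{(\ell_k\circ Z)'}{\ell_k\circ Z}.
$$

Apply Lemma 2(d) to $Z$ and to $\ell_k\circ Z$. On $|\operatorname{Im}u|\le1-1/N$, the display is at most $CN^5$ in modulus, uniformly in $s_k$. By (6), $|\Phi|\le CN^5$ on this strip.

Define the kernel

$$
\kappa(u):=\frac{\sin(N(u-i\tau))}{\pi(u-i\tau)}\,e^{-(u-i\tau)^2}.
$$

In $\int_{\mathbb R}\kappa\Phi\,du$, split the sine into two exponentials. Move the contour of the term containing $e^{iN(u-i\tau)}$ to $\operatorname{Im}u=1-1/N$. The pole at $i\tau$ contributes $\Phi(i\tau)$. Move the other contour to $\operatorname{Im}u=-1+1/N$, which crosses no pole. On the new contours, both exponentials have modulus at most $e^{1-\theta N}$, and $|u-i\tau|\ge\theta/2$. The Gaussian factor justifies the shifts and gives

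$$
\Big|F(b)-\int_{\mathbb R}\kappa\Phi\,du\Big|\le CN^5e^{-\theta N}. \tag{8}
$$

Now define $\mathcal T_N$ by

$$
\int L\,d\mathcal T_N:=\int_0^{h/b}L(b,tb)\psi'(t)\,dt
-\operatorname{Re}\int_{\mathbb R}\frac{\kappa Z'\,B(Z)+\big((b-Z)\kappa\big)'\,E(Z)}{Z'(i\tau)}\,du . \tag{9}
$$

This involves only values of $L$ on $[a,b]\times[0,h]$. By Lemma 1(b) and integration by parts, the last integral equals $\int\kappa\Phi\,du$. Hence (8) and Lemma 1(c) give (7).

On $\mathbb R$, the functions $Z$ and $Z'$ are bounded, and $|\kappa|+|\kappa'|\le CNe^{\tau N}e^{-u^2/2}$. Together with the bounds on $\psi'$ and $\psi/t$, this gives the total variation bound.

For the $y$-marginal, we treat the three kinds of terms in (9) separately.

- The first integral contributes a density of at most $CN^2$.
- For fixed $u$, the integrals along $\gamma_{Z(u)}$ have $y$-density at most $CN^2/Z(u)\le CN^2e^{\pi|u|}$. Integrating against the Gaussian bound gives $CN^3e^{\tau N}$.
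- The term $L(Z,Z)$ in $B(Z)$ contributes at most $C\sum_{u\in\mathbb R:Z(u)=y}|\kappa(u)|$. By Lemma 2(a), this sum runs over at most two points, or two progressions of step $T$. It is therefore at most $CNe^{\tau N}$. ∎

### C. Populations That Imitate Residual Demand

For the converse, we first turn signed combinations of ridge functions into pairs of populations. Call a population *$c_0$-light* if every type has $w_k\le\bar w$ and $\delta_k\in\{0\}\cup[\underline\delta,\infty)$, and its non-idle mass is at most $c_0$. Its demand is at most $c_0\bar w/P_{\min}$, so it lies in $\mathcal P$ when $c_0$ is small.

**Lemma 3.** Let $H(x,y)=\int g_\alpha(x-s_\alpha y)\,\pi(d\alpha)$, where $\pi$ is a positive measure, $s_\alpha\in\{0\}\cup[1,\infty)$, and each real $g_\alpha\in C^2(\mathbb R)$ vanishes on $(-\infty,0]$. Suppose that

$$
\int\|g_\alpha''\|_{L^1[0,\bar b]}\,\pi(d\alpha)\le V .
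$$

Then, for any $c_0\in(0,1)$, the function $\frac{c_0\underline\delta}{3\bar wV}H$ is a limit of differences $L^+-L^-$ of demand maps of $c_0$-light populations. The limit is uniform over admissible prices and delays in $[0,b]$.

*Proof.* Put $\tilde g(p):=g_\alpha((\bar w-p)/\underline\delta)$, so that $g_\alpha(x-s_\alpha y)=\tilde g(P+s_\alpha\underline\delta D)$. Taylor's formula for $p\tilde g(p)$ at $\bar w$ gives

$$
\tilde g(p)=\int_{P_{\min}}^{\bar w}\Big[\frac wp-1\Big]_+\big(w\tilde g(w)\big)''\,dw,\qquad p\ge P_{\min}.
$$

The weight $(w\tilde g)''$ has $L^1$ norm at most $(3\bar w/\underline\delta)\|g_\alpha''\|_{L^1[0,\bar b]}$. Hence the stated multiple of $H$ is the demand of a signed measure on types with total variation at most $c_0$.

Take its positive and negative parts. In each, discard an arbitrarily small mass with large $\delta$, and round the remaining types to a fine finite grid of permitted types. The response in (2) is bounded, and it is uniformly continuous on compact sets, so the resulting error is arbitrarily small. Complete both measures with idle mass. ∎

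The main step is an identity. A signed mixture of delay-sensitive types can have a demand that does not depend on delay until just before the line $y=x$, and that vanishes beyond it.

**Proposition 3.** Fix $c_0\in(0,1)$. For all small $\eta$, there are two $c_0$-light populations with $|\Lambda^+-\Lambda^-|\le\eta$ on $\mathcal W$ and

$$
\Lambda_0^+(P_\circ)-\Lambda_0^-(P_\circ)\ge c\,\eta^\theta\log^{-4}(1/\eta).
$$

*Proof.* Choose $N\in[\log(1/\eta),\log(1/\eta)+C]$, with $N$ a multiple of $2\pi/T$ if $a>0$. By Lemma 2(a), the formula

$$
f(Z(u)):=\frac{e^{-N}\cos(Nu)}{1+\sqrt{Z(u)}}
$$

defines a function $f$ on $\Omega$. It is holomorphic, since its singularities at the critical values of $Z$ are removable. It is real on $(0,\infty)$ and satisfies $|f(z)|\le(1+|z|)^{-1/2}$. Lemma 2(b) and (c) give

$$
|f|\le Ce^{-N}\ \text{ on }[a-N^{-2},h]\cap(0,\infty),\qquad
f\ge ce^{-\theta N}\ \text{ on }[b-N^{-2},b].
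$$

Cauchy's formula around the cut yields

$$
f(z)=\int_0^\infty\frac{\nu(\xi)}{z+\xi}\,d\xi,\qquad |\nu(\xi)|\le(1+\xi)^{-1/2},
$$

where $\nu(\xi)=-\frac1\pi\operatorname{Im}f(-\xi+i0)$. These boundary values exist almost everywhere because $f$ is bounded.

Let $\varphi$ be a smooth probability density supported in $[0,N^{-2}]$, with $\|\varphi''\|_{L^1}\le CN^4$. For $y\ge0$ and $\xi>0$, the substitution $v=x+\xi-s(y+\xi)$ gives

$$
\int_1^\infty\varphi\big(x-sy-\xi(s-1)\big)\frac{ds}s=\int_0^{[x-y]_+}\frac{\varphi(v)}{x-v+\xi}\,dv. \tag{10}
$$

Define a residual term and subtract a delay-sensitive mixture from it:

$$
G_0(x):=\int_0^{[x]_+}\varphi(v)f(x-v)\,dv,
$$

$$
H(x,y):=G_0(x)-\int_0^\infty\!\!\int_1^\infty\nu(\xi)\,\varphi\big(x-sy-\xi(s-1)\big)\frac{ds}s\,d\xi .
$$

By (10) and Fubini's theorem,

$$
H(x,y)=\int_{[x-y]_+}^{[x]_+}\varphi(v)f(x-v)\,dv .
$$

On the window, either $x\le0$ and $H=0$, or $x\ge a$ and the argument $x-v$ lies in $[a-N^{-2},h]\cap[0,\infty)$. Thus $|H|\le Ce^{-N}$ on the window, whereas $H(b,b)\ge ce^{-\theta N}$.

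It remains to bound the cost in Lemma 3. Since $|f|\le1$, we have $|G_0''|\le CN^4$. The profile $\varphi(\cdot-\xi(s-1))$ vanishes on $(-\infty,\bar b]$ unless $s\le1+\bar b/\xi$. The cost is therefore at most

$$
CN^4\Big(1+\int_0^\infty\frac{\log(1+\bar b/\xi)}{\sqrt{1+\xi}}\,d\xi\Big)\le CN^4 .
$$

Lemma 3 with $V=CN^4$ gives the two populations, because each floor equals $L^\pm(b,b)$. ∎

### D. The Calibration Exponent

Propositions 2 and 3 together determine the exponent.

**Theorem 1 (Sharp calibration exponent).** Suppose Assumption 1 holds and $a<h<b$, and let $\theta$ be given by (1). For all small $\eta$ and large $n$,

$$
c\,\eta^\theta\log^{-4}(1/\eta)\le\omega(\eta)\le C\,\eta^\theta\log^5(1/\eta),
$$

$$
c\,n^{-\theta/2}\log^{-4}n\le R_n\le C\,n^{-\theta/2}\log^5n .
$$

The upper bound on $R_n$ is attained using only prices $P_i\ge P_\circ$. The leader need not choose the delays. It suffices that they are independent draws from a known density bounded below on $[0,h]$, each seen before the price is posted. For each $\beta\in(0,1)$, the same estimator satisfies, with probability at least $1-\beta$,

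$$
\big|\widehat\Lambda_0-\Lambda_0(P_\circ)\big|\le C\,n^{-\theta/2}\log^5n\,\sqrt{\log(2/\beta)} . \tag{11}
$$

*Proof.* Proposition 2 gives $\omega(\eta)\le CN^5e^{-\theta N}+CN^3e^{\tau N}\eta$. Take $N=\log(1/\eta)$. The lower bound on $\omega$ is Proposition 3.

For the estimator, take $N=\frac12\log n$ and disintegrate

$$
\mathcal T_N(dx,dy)=\varsigma(x,y)\,q(y)\,\pi_y(dx)\,dy .
$$

Here $|\varsigma|=1$, each $\pi_y$ is a probability measure on $[a,b]$, and $0\le q\le CN^3e^{\tau N}$. Let $p$ be the density of the delays. After seeing $D_i$, draw $x_i\sim\pi_{D_i}$ and post $P_i=\bar w-\underline\delta x_i\ge P_\circ$. Set

$$
\widehat\Lambda_0:=\frac1n\sum_{i=1}^n\varsigma(x_i,D_i)\,\frac{q(D_i)}{p(D_i)}\,Y_i .
$$

The summands are independent, have mean $\int L\,d\mathcal T_N$, and are sub-Gaussian with scale $CN^3e^{\tau N}$. Since $e^{\tau N}/\sqrt n=e^{-\theta N}=n^{-\theta/2}$, the bias bound (7) gives both (11) and the upper bound on $R_n$.

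For the lower bound, use Proposition 3 with $\eta=\sigma/(2\sqrt n)$. Under any design, the chain rule bounds the Kullback–Leibler divergence between the two laws of the data by $n\eta^2/(2\sigma^2)=1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. The two expected errors of any estimator therefore sum to at least $3/4$ of the gap between the floors. ∎

When $\bar w\le P_{\max}$, we have $a=0$, and the exponent is

$$
\theta=\frac2\pi\arcsin\sqrt{h/b}.
$$

Observing delays up to one half of $b$ then gives the rate $n^{-1/4}$, and observing up to one quarter gives $n^{-1/6}$, up to logarithmic factors.

*Remark 1 (The boundary case).* If $0<a<b$, then $\theta\to0$ as $h\downarrow a$, since $I(1)$ diverges and the numerator of (1) stays bounded. Enlarging the window cannot increase $\omega$ or $R_n$. Hence neither has a polynomial rate at $h=a$.

*Remark 2 (Bounded sensitivities).* Suppose the leader also knows that $\delta_k\le\bar\delta$, where $\bar\delta>\underline\delta$, and suppose $P_\circ=P_{\min}$. Then the bounds on $\omega$ hold with $(a,h,b)$ in (1) replaced by $(a+z_0,h+z_0,b+z_0)$, where $z_0=b\underline\delta/(\bar\delta-\underline\delta)$. To see this, translate $Z$, $f$, and the cut by $-z_0$ in the proofs, with $Z$ built from the shifted parameters. Each $\ell_k$ with $s_k\ge1$ maps $\Omega-z_0$ into $\Omega$, so the bias and total variation bounds of Proposition 2 persist. In Proposition 3, $\nu$ is supported on $\xi\ge z_0$, so only slopes $s\le1+b/z_0=\bar\delta/\underline\delta$ are used.

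The polynomial rate does not extend to the rest of the demand map. At intermediate delays, the familiar instability of limited-angle tomography [6] remains.

**Proposition 4.** Fix $D_\circ\in(h,b)$. Over $\mathcal P$ and all designs in $\mathcal W$, the minimax error for estimating $\Lambda(P_\circ,D_\circ)$ is at least $c\log^{-4}n$ for large $n$.

*Proof.* Choose $r>0$ with $(1+2r)D_\circ+r\le b$. Let $\chi$ be the probability density on $(-r,r)$ proportional to $e^{-1/(r^2-v^2)}$. Its Fourier transform satisfies the standard bound $|\hat\chi(\xi)|\le Ce^{-c\sqrt{|\xi|}}$. For $A\ge1$, put $g(v):=\chi(v)\cos(Av)$ and

$$
H(x,y):=\int\chi(s-1-r)\,g\big(x-sy-b+sD_\circ\big)\,ds .
$$

By the choice of $r$, Lemma 3 applies with $V=CA^2$. We have $H(b,D_\circ)=\chi(0)>0$. For $y\le h$, Fourier inversion gives

$$
|H(x,y)|\le\int|\hat g(\xi)|\,\big|\hat\chi(\xi(D_\circ-y))\big|\,d\xi\le Ce^{-c\sqrt A},
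$$

because $\sqrt{|\xi\pm A|}+\sqrt{|\xi|}\ge\sqrt A$. Take $A=C\log^2n$ with $C$ large. We obtain two populations in $\mathcal P$ whose demands differ by at most $\sigma/(2\sqrt n)$ on $\mathcal W$ and by at least $c\log^{-4}n$ at $(P_\circ,D_\circ)$. Conclude as in Theorem 1. ∎

## IV. Guardrail Certification and a Calibrated Action Shield

We now translate Theorem 1 into guarantees for the leader's decisions.

### A. Sample Complexity of Certification

Fix a capacity $S$ with $0<S\mu<MP_{\min}/P_\circ$. Every population in $\mathcal P$ has $\Lambda_0(P_\circ)\le MP_{\min}/P_\circ$, so the following problem is trivial at larger capacities.

**Definition 3 (Certifier).** A *$\zeta$-certifier* consists of a design and a test. For every population in $\mathcal P$, it accepts with probability at least $3/4$ if $\Lambda_0(P_\circ)\le(1-\zeta)S\mu$. It rejects with probability at least $3/4$ if $\Lambda_0(P_\circ)>S\mu$.

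**Theorem 2 (Cost of certification).** Under the conditions of Theorem 1, and for $S$ as above, the least number of observations needed by a $\zeta$-certifier is $\zeta^{-2/\theta}$, up to factors polylogarithmic in $1/\zeta$, as $\zeta\to0$.

*Proof.* For the upper bound, accept when $\widehat\Lambda_0\le(1-\zeta/2)S\mu$. By (11) with $\beta=1/4$, this is a certifier once $Cn^{-\theta/2}\log^5n\le\zeta S\mu/2$.

For the lower bound, take the pair from Proposition 3 with $\eta=\sigma/(2\sqrt n)$ and $c_0<1/2$. Set $l:=(1-\zeta)S\mu-\Lambda_0^-(P_\circ)$. For $\zeta\le1/2$ and small $c_0$, we have $0\le l\le S\mu$. In both populations, replace idle mass $c_0$ by a residual type of weight $P_\circ(1+l/c_0)$. This adds $l$ to both floors at $P_\circ$. Total demand is at most $(c_0\bar w+(c_0+S\mu)P_\circ)/P_{\min}$, which is at most $M$ for small $c_0$. Both populations thus remain in $\mathcal P$.

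The lower floor now equals $(1-\zeta)S\mu$. If $cn^{-\theta/2}\log^{-4}n>\zeta S\mu$, the higher floor exceeds $S\mu$. A certifier's two acceptance probabilities would then differ by at least $1/2$. This is impossible, since the two laws are within total variation distance $1/4$. ∎

### B. Calibrated Action Shield

The shield of [1] computes a certified capacity $S_t^{\rm cert}\le S_t$ and raises the proposed price to the safe price for that capacity. We replace its safe-price map by an estimate.

Assume $h>a$, and let $\mathcal G\subset[P_{\min},P_{\max}]$ be a finite price grid. For each $P\in\mathcal G$, estimate $\Lambda_0(P)$ from $n$ observations. If $d(P)>h$, use Theorem 1 and let $\theta(P)$ be its exponent. Otherwise, average observations at $(P,h)$ and set $\theta(P)=1$. With $C$ a sufficiently large constant, define

$$
r_n(P):=Cn^{-\theta(P)/2}\log^5n\,\sqrt{\log(2|\mathcal G|/\beta)},
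$$

$$
\widehat P_{\rm safe}(S):=\min\big\{P\in\mathcal G:\ \widehat\Lambda_0(P)+r_n(P)\le(1-\zeta)S\mu\big\},
$$

where $\min\emptyset=+\infty$. When $\widehat P_{\rm safe}(S_t^{\rm cert})$ is finite, the shield executes $\widetilde P_t=\max\{P_t,\widehat P_{\rm safe}(S_t^{\rm cert})\}$.

**Proposition 5 (Calibrated drift certificate).** Suppose Assumption 1 holds, $h>a$, and $n$ is large. With probability at least $1-\beta$ over the calibration data, both of the following hold.

(a) Whenever $\widehat P_{\rm safe}(S_t^{\rm cert})<\infty$ and $D_t\ge D^{\rm drop}(\widetilde P_t)$, the recursion (3) satisfies $Q_{t+1}\le[Q_t-\Delta\zeta S_t^{\rm cert}\mu]_+$.

(b) For every $S$ and every $P\in\mathcal G$ with $\Lambda_0(P)+2r_n(P)\le(1-\zeta)S\mu$, we have $\widehat P_{\rm safe}(S)\le P$.

*Proof.* By (11), the Gaussian tail bound, and a union bound, $|\widehat\Lambda_0-\Lambda_0|\le r_n$ on $\mathcal G$ with probability at least $1-\beta$. This event implies (b). Since $\Lambda_0$ is nonincreasing, it also implies $\Lambda_0(\widetilde P_t)\le(1-\zeta)S_t^{\rm cert}\mu$. Demand in the residual regime equals $\Lambda_0(\widetilde P_t)$, and $S_t^{\rm cert}\le S_t$, so (a) follows from (3), as in [1]. ∎

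## V. Baseline Illustration

We apply the results to the baseline instance of [1]. It has $P\in[1,6]$, $\mu=0.8$, $\zeta=0.05$, and the types

$$
(24,4.5,0.10),\ (18,2.5,0.15),\ (16,1.5,0.15),\ (15,1.1,0.10),\ (12,0,0.30),\ (10,0,0.20).
$$

Assumption 1 holds with $\underline\delta=1.1$, $\bar w=15$, and $M=14$, so $a=90/11\approx8.18$.

### A. Exact Data Within the Tightest SLO Are Not Enough

The tightest SLO in this instance is $4$, so take $h=4$. Form a second population by replacing the third type with $(12,1.5,0.20)$ and the fifth with $(14.4,0,0.25)$. In both populations, these two types together contribute

$$
\frac{2.4}{P+1.5D}+\frac{3.6}P-0.45
$$

throughout $[1,6]\times[0,4]$. No aggregate data from this window can separate them. Their floors, however, are $5.6/P-0.50$ and $5.6/P-0.45$.

At $S=1$, the baseline safe price is $40/9$. At that price the second population has floor $0.81$, which exceeds $S\mu=0.8$. A shield built from a perfectly fitting model therefore approves a fixed pair under which the backlog diverges, despite the safety margin.

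### B. Exponents Beyond the Threshold

For $h>a$, the floor is recoverable at every admissible price. Table I evaluates (1) for the class determined by these constants.

**Table I.** The exponent $\theta$, rounded to two decimals.

| Delay cap | $P_\circ=1$ | $P_\circ=2$ | $P_\circ=3$ | $P_\circ=4$ |
|---|---|---|---|---|
| $h=9$ | 0.45 | 0.49 | 0.55 | 0.64 |
| $h=10$ | 0.57 | 0.63 | 0.72 | 1 |

## VI. Conclusion and Future Work

We have determined how much congestion a platform must observe to calibrate its drainability guardrail over the class in Assumption 1. The threshold is the bound on the drop-out delay at the highest price. Below it, even exact data can be misleading. Above it, price increases recover the floor at every price at a polynomial rate. While the residual regime at the target price remains outside the window, the optimal exponent is (1).

Our bounds leave a polylogarithmic gap. The lower bounds allow arbitrarily many types, so a known small number of types may permit faster rates. The estimator also requires delays spread over the window. Generating such delays within the closed loop, under provisioning frictions, is left for future work.
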